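# Quantile Entropy Estimators That Cannot Be Inflated by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile estimators of entropy were designed for weighted data, and they are used as objectives in which the weights are the variables. At any single quantile, suitable weights push the estimate above the true entropy by an amount that does not vanish with the sample size. We ask whether averaging over quantiles can remove this excess, and show that it can be removed exactly, in every dimension $d$. It suffices that the logarithm of the quantile be averaged against a density whose logarithmic slope is at most $c/d$, where $c$ is an absolute constant. The resulting estimator is consistent for importance weights. For arbitrary positions and arbitrary small weights, it is asymptotically no larger than the entropy of the limiting distribution. The order $1/d$ cannot be improved unless the optimal sphere packing density is $2^{-d+o(d)}$. As an application, minimizing the estimated KL divergence over the weights recovers both the target distribution and the correct minimum value.

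**Keywords:** entropy estimation, weighted data, nearest neighbors, sphere packing

## 1. Introduction

The differential entropy $H(f)=-\int f\log f$ is often estimated in order to be optimized. Hino & Murata (2013) introduced estimators for this purpose which accept a weighted dataset
$$\mathfrak D=\{(x_i,w_i)\}_{i=1}^n,\qquad x_i\in\mathbb R^d,\quad 0\le w_i<1,\quad \sum_i w_i=1 .$$

Let $c_d$ be the volume of the unit ball. For a measure $\mu$, let $m_v(x)$ be the mass of the open ball of volume $v$ centered at $x$, and put
$$V_t(x;\mu)=\inf\{v>0:m_v(x)\ge t\}.$$
Write $\mu_{\mathfrak D}=\sum_iw_i\delta_{x_i}$ and $\mu^{(i)}=(\mu_{\mathfrak D}-w_i\delta_{x_i})/(1-w_i)$. The *quantile entropy estimator* is
$$H_\alpha(\mathfrak D)=\sum_iw_i\log\frac{V_\alpha(x_i;\mu^{(i)})}{\alpha},\qquad 0<\alpha\le1. \tag{1}$$
We round the quantile point outward, so that $\int_0^1H_\alpha\,d\alpha$ is exactly their mean quantile entropy estimator. Rounding inward can only decrease (1).

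Hino and Murata optimize such estimates over the weights $w_i$. Consistency for weights fixed in advance says little about this use, as the following elementary example shows.

Let $\Delta_d$ be the optimal sphere packing density. Choose $N=\lfloor1/\alpha\rfloor+1$ sites in $\Omega=[0,1]^d$ with the largest possible separation $\ell$, so that $Nc_d\ell^d\to2^d\Delta_d$ as $\alpha\to0$. Given sufficiently dense data, spread a total weight $1/N$ over the data within $o(\ell)$ of each site. Every $\alpha$-quantile point then lies in another cluster, and
$$H_\alpha(\mathfrak D)\ge\log(2^d\Delta_d)-o(1), \tag{2}$$
even when all weights are $o(\alpha)$. No distribution on $\Omega$ has positive entropy, yet the constant in (2) is about $1.29$ for $d=2$ and exceeds $10$ for $d=24$. Subtracting it would destroy consistency for ordinary data.

Hino and Murata remark that $\alpha$ can be integrated against a non-uniform weight function, and they leave its choice open. Their concern is bias. In view of (2), we ask something else of this function.

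**Problem 1 (Protection against reweighting).** *Is there a weight function on the quantiles for which the averaged estimator is consistent, and cannot be pushed above the entropy by any choice of small data weights?*

Each term of such an average can be inflated, so the question is whether a gain at one quantile must be paid for at the others. We prove that it must, in every dimension, provided the weight function is flat enough on a logarithmic scale.

Section 2 reviews earlier work. Section 3 states the underlying inequality and examines how much flatness it needs. Section 4 answers problem 1, section 5 treats weight optimization, and section 6 concludes. The theorems are proved in the appendices.

## 2. Related Works on Nearest Neighbor Estimators and Their Optimization

For equal weights, (1) is a nearest neighbor estimator of the type introduced by Kozachenko & Leonenko (1987). Devroye & Györfi (2022) give a necessary and sufficient condition for consistency of the one-neighbor version. Faivishevsky & Goldberger (2009) average over all neighbor ranks, and Berrett et al. (2019) combine ranks so as to cancel bias. Importance weights are treated by Ajgl & Šimandl (2011). These analyses concern random samples. In practice the estimates are also maximized, over positions (Jourdan & Franco, 2009) or over parametrized weights (Mutti et al., 2021).

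Two lines of deterministic work are closest to ours. Hardin et al. (2022) obtain the $\Gamma$-limit of $k$-nearest neighbor Riesz energies. Their limit contains a geometric constant which is in general unknown. Our passage from a local inequality to a limit theorem follows the same standard scheme. The new point is to find nearest neighbor functionals whose geometric constant can be determined in all dimensions and equals the value for Lebesgue measure.

Leinster & Meckes (2016) and Leinster & Roff (2021) maximize $-\int\log(K\mu)\,d\mu$ and its Rényi analogues for a fixed kernel $K$. For a positive definite convolution kernel on a torus, the uniform measure is a maximizer, so no inflation occurs. This does not cover (1), where the kernel is a ball, which is not positive definite, and the radius depends on both the point and the measure.

Our proof borrows several ideas. Lemma 4 is a localized form of the positive definite case just mentioned. It combines the Schur test with Fourier positivity, used as in Cohn & Elkies (2003). Lemma 3 uses the smallness of the negative part of the Fourier transform of a high-dimensional sphere, which de Oliveira Filho & Vallentin (2010) exploit for distance-avoiding sets.

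## 3. Information Estimator Averaged over Quantiles

### 3.1. Flat Weight Functions

A *weight function* is a probability law $G$ on $(0,\infty)$ with $\int|\log t|\,dG(t)<\infty$. We also write $G(v)$ for $G((0,v])$. We call $G$ *$\epsilon$-flat* if $\log t$ has a positive density $g$ satisfying
$$|\log g(u)-\log g(u')|\le\epsilon|u-u'|.$$
The basic example is the law $G_\epsilon$ with $g(u)=\frac\epsilon2e^{-\epsilon|u|}$.

For a small central quantile $a>0$, define
$$H_{G,a}(\mathfrak D)=\int_0^{1/a}H_{at}(\mathfrak D)\,dG(t). \tag{3}$$
Since $V_\alpha$ is a step function of $\alpha$, this is a constant plus a finite weighted sum of logarithms of interpoint distances. The uniform law on $(0,1]$ with $a=1$ gives the mean quantile estimator.

### 3.2. A Sharp Inequality for Periodic Measures

The local structure of a dataset can be modeled by a measure $\mu$ which is periodic under a lattice and has *mean density one*. This means that $\mu(F)=|F|$ for a fundamental domain $F$. Let $X$ have law $\mu|_F/|F|$. Then $\log(V_t(X;\mu)/t)$ is the quantile information estimate at a typical point. It vanishes identically for Lebesgue measure.

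**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. Let $d\ge1$ and $0<\epsilon\le c_*/d$, and let $G$ be $\epsilon$-flat. Then every periodic measure $\mu$ on $\mathbb R^d$ of mean density one satisfies*
$$\int E\Big(\frac{v}{m_v(X)}\Big)^{\epsilon}dG(v)\le1 \tag{4}$$
*and*
$$E\int\log\frac{V_t(X;\mu)}{t}\,dG(t)\le0. \tag{5}$$
*In each inequality, equality holds only for Lebesgue measure.*

Appendix A contains the proof. No regularity of $\mu$ is assumed. Since $\epsilon\log y\le y^\epsilon-1$, inequality (4) also gives the analogue of (5) for the fixed radius estimator $\log(v/m_v(X))$ of Hino and Murata.

The proof compares the estimate at radius $r$ with a Tsallis entropy of $\mu$ smoothed at a comparable scale. The excess is bounded by the entropy that smoothing creates at nearby and finer scales. Against a flat weight function these increments nearly telescope. What remains is smaller than the entropy deficit of the smoothed measure.

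### 3.3. The Amount of Flatness Needed

**Theorem 2.** *Suppose a weight function $G$ satisfies (5) for all periodic measures of mean density one on $\mathbb R^d$. Then, for all $m>0$ and $0<\delta<1/2$,*
$$\log(2^d\Delta_d)\le d\log\frac1{1-2\delta}+d\,G(m)\log\frac1\delta+\int\log_+\frac tm\,dG(t). \tag{6}$$

**Corollary 1.**

*(i) If $G_\epsilon$ has this property with $\epsilon=A/d$ and $A\ge4$, then $\log(2^d\Delta_d)\le5d(\log A)/A$.*

*(ii) For all large $d$, the uniform law on $(0,1]$ does not have this property.*

Both statements are proved in Appendix B. By (i), theorem 1 with $c_*$ replaced by any sequence tending to infinity would imply $\Delta_d=2^{-d+o(d)}$. Whether this holds is open. The known lower bounds for $2^d\Delta_d$ grow polynomially and the known upper bounds exponentially; see Aubrun (2026), and Zubrilina (2026) for a recent improvement. If $2^d\Delta_d$ grows exponentially, then $1/d$ is the exact order of the admissible slope. By (ii), merely restricting the mean quantile estimator to small quantiles is not enough.

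## 4. Entropy Estimator under Arbitrary Weights

For a compactly supported probability measure $\mu$, let $H(\mu)$ be the entropy of its density, and put $H(\mu)=-\infty$ if it has none.

**Theorem 3.** *Let $G$ be $(c_*/d)$-flat and let $a_n\to0$.*

*(i) Let $\mathfrak D_n$ be any weighted datasets in $\Omega$ whose largest weight is $o(a_n)$. If $\mu_{\mathfrak D_n}\to\mu$ weakly, then*
$$\limsup_{n\to\infty}H_{G,a_n}(\mathfrak D_n)\le H(\mu).$$

*(ii) Let $f$ and $h$ be positive continuous densities on $\Omega$. Let $x_1,x_2,\dots$ be independent with density $h$, and give the first $n$ points the weights $w_i\propto f(x_i)/h(x_i)$. If $na_n\to\infty$, then $H_{G,a_n}(\mathfrak D_n)\to H(f)$ in probability.*

This answers problem 1, and it is proved in Appendix C. Part (i) is deterministic and places no condition on the positions. It therefore also covers equally weighted points that are moved so as to maximize the estimate.

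Some restriction on the largest weight is necessary. If all the weight stays on two fixed points, then (3) tends to $+\infty$ as $a\to0$.

## 5. Application to Weight Optimization

The sample sets matching problem of Hino and Murata asks for weights that bring a given sample close to a target. Let $x_1,x_2,\dots$ be as in theorem 3(ii), and let the target have a positive continuous density $p$ on $\Omega$. Assume that $U_n$ is an estimate of $-\log p$ which converges uniformly in probability. The estimated KL divergence is
$$J_n(w)=\sum_{i=1}^nw_iU_n(x_i)-H_{G,a_n}(\{(x_i,w_i)\}_{i=1}^n).$$

**Corollary 2.** *Let $G$ be $(c_*/d)$-flat, $a_n\to0$, $\eta_n=o(a_n)$ and $n\eta_n\to\infty$. Then the infimum of $J_n$ over weights with $\max_iw_i\le\eta_n$ tends to $0$ in probability. For any such weights attaining the infimum up to $o(1)$, the weighted empirical measure converges weakly to $p$ in probability.*

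*Proof.* The weights of theorem 3(ii) with $f=p$ are $O(1/n)$. They are therefore feasible for large $n$, and they give $J_n\to0$ in probability. Every subsequence has a further subsequence along which this limit and the limit of $U_n$ hold almost surely.

Fix such an outcome, and let $\mu$ be a weak limit point of the near-minimizers. Along a subsequence converging to $\mu$, theorem 3(i) gives
$$0\le D_{KL}(\mu,p)\le\liminf J_n\le\limsup J_n\le0 .$$
Hence $\mu=p$ and $J_n\to0$. Both assertions follow, since the probability measures on $\Omega$ form a compact set. ∎

By contrast, with a single quantile and a uniform target, the weights in (2) give an estimated divergence of at most $-\log(2^d\Delta_d)+o(1)$.

## 6. Conclusion

A suitable weight function on the quantiles removes the excess that optimized data weights create at each single quantile. This works in every dimension with logarithmic slope of order $1/d$. Any larger order would determine the exponential rate of sphere packing.

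The result has limitations. The constant $c_*$ produced by the proof is small, and we have not optimized it. Optimality of the order $1/d$ is conditional on the growth of $2^d\Delta_d$. Theorem 3 is asymptotic, and we make no claim about accuracy at moderate sample sizes. The sharp slope in a fixed dimension remains to be found.

## Appendix A. Proof of theorem 1

In this appendix, $c$ and $C$ denote positive absolute constants which may change from line to line. We assume $0<\epsilon\le1/(2d)$ and put $\beta=1-\epsilon$.

A *kernel* is a probability measure on $\mathbb R^d$ which is invariant under the orthogonal group. We write $Kf=K*f$, and $\hat K$ for the characteristic function of $K$. The closed ball of radius $r$ about the origin is $B_r$, and $\langle\cdot\rangle$ is the Lebesgue mean over $F$.

Let $b_r$ be the uniform density on the open ball of radius $r$. Let $L_r$ be the kernel under which $|x|$ is uniform on $[0,r]$. Put
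$$\pi_s=b_{s/2}*L_{s/2},\qquad k_s=\pi_{s/2}*\pi_{s/4}*\pi_{s/8}*\cdots .$$
Then $k_s$ has a continuous density supported in $B_s$, and $k_s=\pi_{s/2}*k_{s/2}$.

The functional $Z(f)=\langle f^\beta\rangle$ is concave and translation invariant, so $Z(Kf)\ge Z(f)$ for every kernel $K$. Hence $z(s)=Z(k_s*\mu)$ satisfies $z(s/2)\le z(s)\le1$.

Fix $r>0$, and define for $j\ge0$
$$s_j=2^{-j-1}r,\qquad f_j=k_{s_j}*\mu,\qquad D_j=z(32r)-z(s_j).$$
Thus $0\le D_0\le D_1\le\cdots$. The main step is the following bound at a single radius.

**Proposition 1.** *The quantity $Y(r)=E[(b_r*\mu)(X)^{-\epsilon}]$ satisfies*
$$Y(r)\le z(32r)+C\sum_{j\ge0}2^{-j}D_j. \tag{A.1}$$

We prepare five lemmas.

**Lemma 1.** *There are kernels $S_j$ supported in $B_r$, with $S_0=\delta_0$, such that*
$$b_r=\sum_{j\ge0}p_j\,S_j*k_{s_j}*k_{s_j}$$
*at every point. Here $p_0=8^{-d}$ and $p_0+\dots+p_j=(1-2^{-j})^d$ for $j\ge1$. In particular, $p_j\le d2^{-j}$.*

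*Proof.* Put $r_j=r-2s_j$ and $\chi_0=8^{-d}\delta_0$. For $j\ge1$ put $\chi_j=1_{B_{r_j}}/(c_dr^d)$.

The measure $\chi_{j-1}*\pi_{s_j}*\pi_{s_j}$ is supported in $B_{r_j}$, and its density is at most $1/(c_dr^d)$. For $j=1$ the density bound holds because $\pi_{s_1}$ has the factor $b_{r/8}$. Consequently,
$$p_jS_j=\chi_j-\chi_{j-1}*\pi_{s_j}*\pi_{s_j}$$
defines a kernel $S_j$.

The sum over $j\le J$ telescopes to the continuous function $\chi_J*k_{s_J}*k_{s_J}$. This function vanishes for $|x|\ge r$ and equals $1/(c_dr^d)$ for $|x|<r-4s_J$. Let $J\to\infty$. ∎

**Lemma 2.** *If $K$ is a kernel supported in $B_{2r}$, then $Z(Kf_j)\le z(s_j)+16D_j$.*

*Proof.* Let $L'$ be the kernel under which $|x|$ is uniform on $[4r,6r]$. For a unit vector $e$ and $|y|\le2r$, the map $t\mapsto|te+y|$ has derivative at least $1/4$ on $[4r,6r]$. Under $L'*K$, the norm therefore has density at most $2/r$ and is supported in $[0,8r]$.

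By rotation invariance, $L'*K\le16L_{8r}$. Thus $L_{8r}=\frac1{16}L'*K+\frac{15}{16}K'$ for some kernel $K'$. Since $L_{8r}*k_{s_j}$ is a convolution factor of $k_{32r}$, concavity gives
$$z(32r)\ge Z(L_{8r}f_j)\ge\tfrac1{16}Z(Kf_j)+\tfrac{15}{16}z(s_j).\qquad∎$$

**Lemma 3.** *There are a number $0<\tau\le Ce^{-cd}$ and a kernel $P$ supported in $B_{2r}$ such that*
$$\hat P^2\le\frac{\hat S+\tau}{1+\tau}$$
*for every kernel $S$ supported in $B_r$.*

*Proof.* Let $\phi(|\xi|)$ be the characteristic function of the uniform law on the unit sphere, and let $t_0$ be its first positive zero. The equation $(t^{d-1}\phi')'=-t^{d-1}\phi$ shows that $\phi$ decreases on $[0,t_0]$.

Let $P$ be the convolution of $b_r$ with the uniform law on the sphere of radius $r$. Put
$$\tau_0=\sup_{t\ge t_0}|\phi(t)|,\qquad\tau_1=\sup_{r|\xi|\ge t_0}\hat P(\xi)^2,\qquad\tau=\frac{\tau_0+\tau_1}{1-\tau_1}.$$
These numbers do not depend on $r$. We have $\tau_1\le\tau_0^2$, and $\tau_1<1$ because $P$ has a density.

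If $r|\xi|\le t_0$, then $(\hat S+\tau)/(1+\tau)\ge\hat S\ge\phi(r|\xi|)\ge\hat P^2$. Otherwise $\hat S\ge-\tau_0$, and $(\tau-\tau_0)/(1+\tau)=\tau_1\ge\hat P^2$.

It remains to bound $\tau$. For $\nu=d/2-1>0$ we have $\phi(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$. The Bessel function satisfies $|J_\nu|\le1$, and its first positive zero exceeds $\nu$ (Watson, 1944). Hence
$$\tau_0\le\Gamma(\nu+1)(2/\nu)^\nu=O\big(\sqrt d\,(2/e)^{d/2}\big).$$
This proves the bound for large $d$. The finitely many other dimensions are absorbed into $C$. ∎

**Lemma 4.** *Let $K$ be a kernel with $\hat K\ge\hat P^2$. For positive continuous periodic functions $f$ and $q$,*
$$\Big\langle f\,\frac{(Pq)^2}{Kf}\Big\rangle\le\langle q^2\rangle .$$

*Proof.* Put $h=Pq/Kf$ and $u=hf$. The left side is $I=\langle u\,Pq\rangle=\langle h^2f\,Kf\rangle$. Parseval's identity, followed by $2h(x)h(y)\le h(x)^2+h(y)^2$ and the symmetry of $K$, gives
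$$\langle(Pu)^2\rangle\le\langle u\,Ku\rangle\le I.$$
Therefore $I=\langle q\,Pu\rangle\le\langle q^2\rangle^{1/2}I^{1/2}$. ∎

The last lemma concerns real numbers only. Define
$$\Psi(x)=x-1-\frac{x^\epsilon-1}\epsilon,\qquad\text{so that}\qquad\epsilon\Psi(x)=\epsilon x+\beta-x^\epsilon .$$
This function decreases on $(0,1]$ and increases on $[1,\infty)$. Since $\epsilon\le1/2$, it satisfies $\Psi(x)\ge(\sqrt x-1)^2$.

**Lemma 5.** *Let $\rho_j\ge0$, and let $y_j>0$ be a bounded sequence with $\rho_0y_0=1$. Put*
$$x_j=\frac{1+\tau}{\rho_j+\tau/y_j},\qquad\Psi_j=\Psi(x_j)+\Psi(y_j).$$
*Then*
$$\Big(\sum_jp_j\rho_j\Big)^{-\epsilon}\le\beta+\epsilon\sum_jp_j\{x_j+\tau(x_j-y_j)\}+C\epsilon\sum_j2^{-j}\Psi_j. \tag{A.2}$$

*Proof.* Because $\tau\le Ce^{-cd}$, there is an absolute constant $c_1\in(0,1]$ such that, for all $d$,
$$\tau(e^{2c_1d}-1)\le\tfrac12,\qquad\tau(1+\tau)e^{2c_1d}\le C/d .$$
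Call an index $j\ge1$ *bad* if $x_j>e^{c_1d}$ or $y_j<e^{-c_1d}$. All other indices, including $0$, are *good*.

*Bad indices.* We have $\Psi(e^{c_1d})\ge(e^{c_1d/2}-1)^2\ge cd$, and
$$\Psi(e^{-c_1d})=\int_0^{c_1d}e^{-\epsilon s}(1-e^{-\beta s})\,ds\ge e^{-1/2}\int_0^{c_1d}(1-e^{-s/2})\,ds\ge cd .$$
So $\Psi_j\ge cd$ for bad $j$. It follows that $y_j\le2+2\Psi_j\le C\Psi_j$, and hence
$$0\le x_j+\tau(x_j-y_j)+C\Psi_j/d. \tag{A.3}$$

*Good indices.* For good $j\ge1$ we have $x_j/y_j\le e^{2c_1d}$, so $\rho_jx_j=1+\tau-\tau x_j/y_j\ge1/2$. The definition of $x_j$ gives the identity
$$\frac1{\rho_j}-x_j-\tau(x_j-y_j)=\tau(1+\tau)\frac{(x_j-y_j)^2}{\rho_jx_jy_j}.$$
Moreover,
$$\frac{(x_j-y_j)^2}{y_j}=(\sqrt{x_j}-\sqrt{y_j})^2\big(1+\sqrt{x_j/y_j}\big)^2\le8e^{2c_1d}\Psi_j .$$
Therefore
$$1/\rho_j\le x_j+\tau(x_j-y_j)+C\Psi_j/d. \tag{A.4}$$
This also holds for $j=0$, where $x_0=y_0=1/\rho_0$.

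*Summation.* Put $T=\sum_{\rm good}p_j/\rho_j$ and $\lambda=\sum_{\rm good}p_j$. From (A.3), (A.4) and $p_j\le d2^{-j}$,
$$T\le\sum_jp_j\{x_j+\tau(x_j-y_j)\}+C\sum_j2^{-j}\Psi_j .$$
The Cauchy–Schwarz inequality gives $\lambda^2\le T\sum_jp_j\rho_j$. By the weighted arithmetic–geometric mean inequality,
$$\Big(\sum_jp_j\rho_j\Big)^{-\epsilon}\le T^\epsilon\lambda^{-2\epsilon}\le\epsilon T+\beta\lambda^{-2\epsilon/\beta}\le\epsilon T+\beta+C\epsilon\log\frac1\lambda .$$
The last step uses $\lambda\ge8^{-d}$ and $\epsilon d\le1/2$.

If no index is bad, then $\lambda=1$. Otherwise let $J$ be the first bad index. Then $\lambda\ge p_0+\dots+p_{J-1}$, so
$$\log(1/\lambda)\le Cd2^{-J}\le C2^{-J}\Psi_J.$$
This proves (A.2). ∎

*Proof of proposition 1.* We may assume that $\mu$ dominates a positive multiple of Lebesgue measure. The general case follows by applying the result to $(1-\theta)\mu+\theta\,dx$ and letting $\theta\to0$. One uses Fatou's lemma on the left of (A.1) and dominated convergence on the right. Under this assumption, the $f_j$ are continuous and bounded below uniformly in $j$.

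Let $\zeta_i\sim\pi_{s_i}$, $i\ge1$, be independent of each other and of $X$, and put $X_j=X+\sum_{i>j}\zeta_i$. Then $X_j-X$ has law $k_{s_j}$. Modulo the lattice, $X_j$ has density $f_j$ with respect to $\langle\cdot\rangle$. Also, $X_0-X_j$ is independent of $X_j$.

By lemma 1, $(b_r*\mu)(X)=E[\sum_jp_j(S_jf_j)(X_j)\mid X]$. Jensen's inequality gives
$$Y(r)\le E\Big(\sum_jp_j(S_jf_j)(X_j)\Big)^{-\epsilon}. \tag{A.5}$$

Define
$$q=(Pf_0)^{\beta/2},\qquad Z_*=\langle q^2\rangle=Z(Pf_0),\qquad R=(Pq)(X_0)^{2/\beta},$$
and write $\tilde E[\,\cdot\,]=E[R^{-\epsilon}\,\cdot\,]$. With $K_j=(S_j+\tau\delta_0)/(1+\tau)$, we shall apply lemma 5 to
$$\rho_j=\frac{(S_jf_j)(X_j)}R,\qquad y_j=\frac R{f_j(X_j)},\qquad x_j=\frac R{(K_jf_j)(X_j)} .$$
The right side of (A.5) is then $\tilde E(\sum_jp_j\rho_j)^{-\epsilon}$.

We first show that
$$\tilde E1\le Z_*,\qquad\tilde Ex_j\le Z_*,\qquad\tilde Ey_j\le Z_*. \tag{A.6}$$
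By convexity, $(Pq)^{-2\epsilon/\beta}\le P((Pf_0)^{-\epsilon})$. Integrating against $f_0$ and using the symmetry of $P$ gives the first bound.

For the second, note that $\tilde Ex_j=E[(Pq)(X_0)^2/(K_jf_j)(X_j)]$. Condition on $X_0-X_j=\zeta$, and apply lemma 4 to $K_j$, $f_j$ and $q(\cdot+\zeta)$. Its hypothesis holds by lemma 3. The third bound follows in the same way with $K=\delta_0$.

Next we bound the $\epsilon$-th moments from below. Lemma 2 gives $Z_*\le z(s_0)+16D_0\le z(s_j)+16D_j$. Hence
$$\tilde Ey_j^\epsilon=z(s_j)\ge Z_*-16D_j. \tag{A.7}$$
The pointwise inequality $f^\beta\le\beta f(Kf)^{-\epsilon}+\epsilon(Kf)^\beta$, together with lemma 2 and $\epsilon\le\beta$, gives
$$\tilde Ex_j^\epsilon=\langle f_j(K_jf_j)^{-\epsilon}\rangle\ge z(s_j)-16D_j\ge Z_*-32D_j. \tag{A.8}$$

From (A.6)–(A.8) and $\epsilon y\ge y^\epsilon-\beta$, we obtain
$$\epsilon\tilde E\Psi_j\le48D_j,\qquad\epsilon\tilde E(x_j-y_j)\le16D_j .$$
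Now apply $\tilde E$ to (A.2). Since $\tau p_j\le C2^{-j}$, the result is
$$Y(r)\le Z_*+C\sum_j2^{-j}D_j .$$
Finally, $Z_*\le z(32r)+16D_0$. ∎

*Proof of theorem 1.* Regard $r$ as a function of $v=c_dr^d$, and put
$$\mathcal I=\int\{1-z(32r)\}\,dG(v)\in[0,1].$$
Replacing $32r$ by $s_j$ shifts $\log v$ by $(j+6)d\log2$. Since $G$ is $\epsilon$-flat and $1-z\ge0$,
$$\int\{1-z(s_j)\}\,dG\le2^{(j+6)d\epsilon}\,\mathcal I,\qquad\text{so}\qquad\int D_j\,dG\le(2^{(j+6)d\epsilon}-1)\,\mathcal I .$$
Let $C$ be the constant in (A.1). By dominated convergence, we can choose $c_*\in(0,1/2]$ such that $C\sum_j2^{-j}(2^{(j+6)c_*}-1)\le1/2$. For $d\epsilon\le c_*$, integrating (A.1) then gives
$$\int Y\,dG\le1-\mathcal I/2. \tag{A.9}$$
This proves (4). If $\mathcal I=0$, strict concavity gives $k_s*\mu\equiv1$ for almost every $s$, so $\mu$ is Lebesgue measure.

To deduce (5), write
$$\log\frac{V_t}t=\int_0^\infty\big(1\{t\le v\}-1\{t\le m_v\}\big)\frac{dv}v .$$
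Periodicity implies that $V_t/(1+t)$ is bounded. The positive part of the integrand is therefore integrable against $dG(t)\,dv/v$, and we may exchange the integrals:
$$\int\log\frac{V_t}t\,dG(t)=\int_0^\infty\{G(v)-G(m_v)\}\frac{dv}v .$$
Flatness gives $g(u+y)\ge g(u)e^{-\epsilon y}$ for $y\ge0$, and the reverse inequality for $y\le0$. In both cases,
$$G(v)-G(m_v)=-\int_0^{\log(m_v/v)}g(\log v+y)\,dy\le g(\log v)\,\frac{(v/m_v)^\epsilon-1}\epsilon. \tag{A.10}$$
By (A.9), the left side of (5) is at most $-\mathcal I/(2\epsilon)$. ∎

We record a truncated version for later use. For a compact interval $I\subset(0,\infty)$, let $[y]_I$ be the point of $I$ nearest to $y$. Restricting the $v$-integral to $I$, and using (A.9), (A.10) and $Y\ge0$, we get
$$E\int\log\frac{[V_t(X;\mu)]_I}{[t]_I}\,dG(t)\le\frac1\epsilon\int_I(Y-1)\,dG\le\frac{G(I^c)}\epsilon. \tag{A.11}$$

## Appendix B. Proof of theorem 2 and corollary 1

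Take a periodic sphere packing of density $\Delta$, scaled to have $1/m$ centers per unit volume. The diameter $\ell$ of its spheres satisfies $c_d\ell^d=2^d\Delta m$. Spread mass $m$ uniformly on the ball of radius $\delta\ell$ about each center. The resulting measure has mean density one.

Its density is at most $1/(2^d\Delta\delta^d)$, so
$$V_t(X)\ge2^d\Delta\,\delta^d\,t\qquad(t\le m).$$
A ball about $X$ of mass greater than $m$ must reach another cluster, so
$$V_t(X)\ge2^d\Delta\,(1-2\delta)^dm\qquad(t>m).$$
Substituting these bounds into (5) gives (6) with $\Delta$ in place of $\Delta_d$. Periodic packings have densities arbitrarily close to $\Delta_d$ (Cohn & Elkies, 2003, Appendix A). This proves theorem 2.

For corollary 1(i), take $\delta=m^\epsilon=1/A$. Then
$$G_\epsilon(m)=\frac1{2A},\qquad\int\log_+\frac tm\,dG_\epsilon=\log\frac1m+\frac{m^\epsilon}{2\epsilon}.$$
The right side of (6) is at most $\frac dA\left(4+\frac32\log A+\frac1{2A}\right)$, which is at most $5d(\log A)/A$.

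For (ii), take $\delta=1/(4d)$ and $m=1/(d\log4d)$. For the uniform law, (6) would give $2^d\Delta_d\le2e\,d\log4d$. For large $d$ this contradicts the bound $2^d\Delta_d\ge cd^2$ of Klartag (2025), where $c>0$ is absolute. ∎

## Appendix C. Proof of theorem 3

Write $a=a_n$, $\mu_n=\mu_{\mathfrak D_n}$, $\eta=\max_iw_i$ and $\epsilon=c_*/d$. For $t\le1/a$, put $u_{t,i}=V_{at}(x_i;\mu^{(i)})/a$. Constants may now depend on $d$, $f$ and $h$.

*Part (i).* Take $n$ so large that $\eta\le a$. We first truncate the volumes.

If $u_{t,i}>y$, the ball of volume $ay$ about $x_i$ has radius at most $\sqrt d$ and $\mu_n$-mass less than $at+\eta$. Partition $\Omega$ into at most $C/(ay)$ cubes of diameter smaller than this radius. Each cube containing such a point $x_i$ has mass at most $a(t+1)$. Hence
$$\sum_iw_i1\{u_{t,i}>y\}\le\min\{1,\,C(t+1)/y\}.$$
Let $I=[\lambda,1/\lambda]$ with $0<\lambda<1$. Since $\log u\le\log[u]_I+\log_+(\lambda u)$,
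$$H_{G,a}(\mathfrak D_n)\le\sum_iw_i\int_0^{1/a}\log\frac{[u_{t,i}]_I}{[t]_I}\,dG(t)+e(\lambda), \tag{C.1}$$
where
$$e(\lambda)=\int_{I^c}|\log t|\,dG(t)+\int\!\!\int_{1/\lambda}^\infty\min\Big\{1,\frac{C(t+1)}y\Big\}\frac{dy}y\,dG(t).$$
This error does not depend on $n$. It tends to $0$ with $\lambda$, because $G$ has a finite logarithmic moment.

Next we localize. Cover $\Omega$ by a grid of cubes $Q$ of side $\ell$ whose faces are $\mu$-null, and split the sum in (C.1) according to the cube containing $x_i$. The integrand is bounded, so a cube with $\mu(Q)=0$ contributes $o(1)$.

For any other cube, let $\nu$ be the periodic extension of $\mu_n|_Q$ with period $\ell+a^{1/(2d)}$ in each coordinate. Its mean density $\theta_n$ tends to $\theta=\mu(Q)/\ell^d$. For large $n$, a ball of volume at most $a/\lambda$ centered in $Q$ meets no other copy of $Q$. Its $\nu$-mass is then at most its $\mu_n$-mass, and so
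$$[u_{t,i}]_I\le[V_{at+\eta}(x_i;\nu)/a]_I\qquad(x_i\in Q).$$
Since $G$ has a density, translating it by $\eta/a\to0$ changes it by $o(1)$ in total variation. At a cost $o(1)$, we may therefore replace $at+\eta$ by $at$ and extend the integral to $(0,\infty)$.

Multiply volumes by $\theta_n/a$ and masses by $1/a$. This turns $\nu$ into a measure $\nu'$ of mean density one and $x_i$ into a point $x_i'$, with
$$[V_{at}(x_i;\nu)/a]_I=\theta_n^{-1}\,[V_t(x_i';\nu')]_{\theta_nI}.$$
By (A.11), the contribution of $Q$ is at most
$$\mu_n(Q)\Big\{-\log\theta_n+\int\log\frac{[t]_{\theta_nI}}{[t]_I}\,dG(t)+\frac{G((\theta_nI)^c)}\epsilon\Big\}+o(1).$$
Letting $n\to\infty$ and then $\lambda\to0$, we obtain
$$\limsup_nH_{G,a_n}(\mathfrak D_n)\le-\sum_Q\mu(Q)\log\frac{\mu(Q)}{\ell^d}.$$
The right side is the entropy of a histogram which converges weakly to $\mu$ as $\ell\to0$. Entropy is weakly upper semicontinuous on probability measures supported in a fixed compact set. This proves (i).

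*Part (ii).* Here $\eta\le C/n=o(a)$, and $\mu_n$ converges weakly to $f\,dx$ almost surely. Part (i) therefore gives the upper bound.

For the lower bound, put $T_{t,i}=\log(f(x_i)u_{t,i}/t)$. The expected $\mu^{(1)}$-mass of the ball of volume $v$ about $x_1$ is at most $Cv$. Markov's inequality gives
$$\Pr(T_{t,1}<-s)\le Ce^{-s},$$
uniformly in $n$ and in $t\le1/a$.

Now fix $t$ and $0<y<1$, and condition on $x_1$, which is almost surely interior to $\Omega$. Consider the ball of volume $yat/f(x_1)$ about $x_1$. Since $na\to\infty$ and $n^{-1}\sum_if(x_i)/h(x_i)\to1$, Chebyshev's inequality shows that its $\mu^{(1)}$-mass, divided by $at$, tends to $y$ in probability.

Hence the negative part $(T_{t,1})_-$ tends to $0$ in probability. By the uniform tail bound and dominated convergence,
$$E\int_0^{1/a}(T_{t,1})_-\,dG(t)\to0 .$$
Finally,
$$H_{G,a}(\mathfrak D_n)\ge-G(1/a)\sum_iw_i\log f(x_i)-\frac Cn\sum_i\int_0^{1/a}(T_{t,i})_-\,dG(t),$$
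and the right side tends to $H(f)$ in probability. ∎
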